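# Exact worst-case rates for the additive space decomposition method on smooth strongly convex functionals

Claude

*Autonomous unpublished manuscript*

**Abstract**

We sharpen the convergence theorem of Frommer and Renaut for the additive space decomposition method with exact local minimization and uniformly stable, iteration-dependent subspaces. If the functional has a Lipschitz gradient, the value after each step is bounded by a Moreau envelope. For functionals that are also strongly convex, we determine the worst-case rate exactly, both for general synchronization and for the (under-relaxed) convex combination strategy. With equal weights, the bounds are attained at every step, for every number of subspaces $m\ge2$, every condition number $\kappa>1$ and every nontrivial stability constant. For convex combinations, quadratics are the worst case only up to an explicit value of that constant. In the same class, the relaxation threshold over all stable sequences of decompositions is $1+\kappa^{-1/2}$. For fixed decompositions and equal weights we obtain a larger range, which is exact if $m\le4$ or $\kappa\le17$.

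*MSC:* 65K05; 65H10

*Keywords:* Space decomposition methods; Block Jacobi; Parallel variable distribution; Worst-case rate; Over-relaxation

## 1. Introduction

This paper concerns the speed at which additive space decomposition methods solve

$$\min_{x\in\mathbf R^n}f(x),\tag{1.1}$$

where $\nabla f$ is Lipschitz continuous with constant $K$, written $f\in LC^1_K$. If $f$ is also strongly convex with constant $C$, $0<C<K$, we write $f\in\mathcal F(C,K)$, put $\kappa=K/C$, and denote the minimizer and the minimum by $x^*$ and $f^*$.

These methods minimize $f$ along $m$ subspaces in parallel and then combine the corrections. They include additive Schwarz iterations [14,17] and parallel variable distribution (PVD) [4]. Frommer and Renaut [5, Theorem 3.1] proved that $\nabla f(x^k)\to0$ if $f\in LC_K^1$ is bounded below and the subspaces, which may change at each step, are uniformly stable. We measure stability by a constant $\theta\in(0,1)$; see (2.1).

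For $f\in\mathcal F(C,K)$, Corollary 3.2 of [5] gives the root rate $(1-\theta/\kappa^2)^{1/2}$. Later theory was developed by Tai and Xu [15] and by Park [10]. Comparison with a gradient step, as in [9,10], gives $(1-\theta/\kappa)^{1/2}$. For the convex combination strategy a better estimate can be extracted from the line search analysis of de Klerk, Glineur and Taylor [3]; Section 5 shows that it is not exact either. A sharp contraction identity is known for the successive method on composite quadratic functionals [12].

We keep the hypotheses of [5] and prove a stronger form of its theorem (Theorem 3.1). For $f\in\mathcal F(C,K)$ we then find the exact rates. Put

$$\lambda=\frac{\theta}{\theta+\kappa(1-\theta)},\qquad
\sigma=\begin{cases}\lambda,&\theta\le\kappa/(\kappa+1),\\[1mm]
\theta-\dfrac{\kappa-1}{2\sqrt\kappa}\sqrt{\theta(1-\theta)},&\theta>\kappa/(\kappa+1).\end{cases}\tag{1.2}$$

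Every synchronization allowed in [5] has root rate at most $(1-\lambda)^{1/2}$. The convex combination strategy with relaxation factor $\gamma\in(0,1]$ has root rate at most $1-\gamma\sigma$ (Theorem 3.3). With equal weights, both bounds are attained for all $m\ge2$ and $\theta\le1-1/m$, which covers every nontrivial case (Theorem 3.4).

Relaxation factors $\gamma>1$ are treated in [5] only for quadratics. For other functionals, large steps are usually justified by making sure that $f$ decreases; see [1,2] for nonlinear SOR and [11] for backtracking. We show that on $\mathcal F(C,K)$ the descent limit $1+\kappa^{-1/2}$ cannot be exceeded if all stable sequences of decompositions are allowed. For a fixed decomposition and equal weights it can be exceeded. In that setting we find the exact threshold in an explicit range containing all $m\le4$ and all $\kappa\le17$. Outside that range we only bracket it.

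Section 2 introduces the algorithms. Section 3 proves the rates and their attainment, and Section 4 treats over-relaxation. Section 5 discusses quadratics and earlier estimates. Auxiliary results are in the appendix.

## 2. Space decomposition

Let $V=\mathbf R^n$ with the Euclidean inner product, and regard gradients as elements of $V$. Fix weights $\beta_1,\dots,\beta_m>0$ with sum $1$. At step $k$ let $V=\sum_iV_i^k$, and let $R_i^k$ be the orthogonal projection onto $V_i^k$. The sum need not be direct. We assume throughout that, for some $\theta\in(0,1)$,

$$\sum_{i=1}^m\beta_i\|R_i^kx\|^2\ge\theta\|x\|^2\qquad\text{for all }x\in V,\ k\ge0.\tag{2.1}$$

The hypothesis $\sum_i\|R_i^kx\|^2\ge c\|x\|^2$ of [5] gives (2.1) for every $\theta\le c\min_i\beta_i$. Condition (2.1) holds for some $\theta$ whenever only finitely many decompositions occur.

For a family $a=(a_1,\dots,a_m)\in V^m$, write $\bar a=\sum_i\beta_ia_i$ and $\tilde a_i=a_i-\bar a$. On $V^m$ we use the inner product

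$$\langle a,b\rangle_\beta=\sum_i\beta_i\langle a_i,b_i\rangle=\langle\bar a,\bar b\rangle+\langle\tilde a,\tilde b\rangle_\beta .$$

Part (i) of the next lemma is the usual stable splitting of Schwarz theory [17], expressed through deviations from the mean.

**Lemma 2.1.** *Let $V_1,\dots,V_m$ satisfy (2.1).*

(i) *For each $d\in V$ there are $a_i\in V_i$ with $\bar a=d$ and $\|\tilde a\|_\beta^2\le\frac{1-\theta}{\theta}\|d\|^2$.*

(ii) *If $g_i\perp V_i$ for all $i$, then $\|\tilde g\|_\beta^2\ge\frac{\theta}{1-\theta}\|\bar g\|^2$.*

**Proof.** Put $B=\sum_i\beta_iR_i$ and $a_i=R_iB^{-1}d$. Then $\bar a=d$ and $\|a\|_\beta^2=\langle B^{-1}d,d\rangle\le\|d\|^2/\theta$, which gives (i). For (ii), take $d=\bar g$. Then $0=\langle g,a\rangle_\beta=\|\bar g\|^2+\langle\tilde g,\tilde a\rangle_\beta$, and the claim follows from (i) and the Cauchy–Schwarz inequality. □

The following two algorithms are from [5]. We assume that the local problems have solutions, and we let the iterations run indefinitely.

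**Algorithm 1** (*Additive variant*). Choose $x^0\in V$. For $k=0,1,\dots$:

1. For each $i$, find a minimizer $z_i^k=x^k+y_i^k$ of $f$ on $x^k+V_i^k$.
2. Choose $x^{k+1}=x^k+\sum_i\alpha_i^ky_i^k$ such that

$$f(x^{k+1})\le\sum_i\beta_if(z_i^k).\tag{2.2}$$

**Algorithm 2** (*Relaxed additive variant*). Fix $\gamma>0$ and replace step 2 by

$$x^{k+1}=x^k+\gamma\bar y^k=(1-\gamma)x^k+\gamma\bar z^k.\tag{2.3}$$

Condition (2.2) holds if the $\alpha_i^k$ minimize $f$ (the optimal strategy), or if the best $z_i^k$ is taken (the selection strategy). For convex $f$ it also holds for Algorithm 2 with $\gamma=1$, which is the convex combination strategy.

We write $g_i^k=\nabla f(z_i^k)$. Local optimality gives $g_i^k\perp V_i^k$. Hence, omitting $k$,

$$\langle g,z\rangle_\beta=\langle\bar g,x\rangle,\qquad\text{equivalently}\qquad\langle\tilde g,\tilde z\rangle_\beta=\langle\bar g,x-\bar z\rangle.\tag{2.4}$$

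## 3. Convergence theory for the additive variant

### 3.1. The additive algorithm

The proof in [5] expands $f$ about the current iterate. We expand it about an arbitrary comparison point, which leads to a Moreau envelope. Envelopes are also used in [19] to analyze randomly permuted coordinate descent.

**Theorem 3.1** (Envelope bound for the additive algorithm). *Let $f\in LC_K^1$ be bounded below, and assume (2.1). Then the local solutions at $x^k$ satisfy*

$$\sum_i\beta_if(z_i^k)\le f(w)+\frac{K(1-\theta)}{2\theta}\|w-x^k\|^2\qquad\text{for all }w\in V.\tag{3.1}$$

*For Algorithm 1 it follows that $\sum_k\|\nabla f(x^k)\|^2\le2K(f(x^0)-\inf f)/\theta$. Every accumulation point $x^\infty$ is stationary and satisfies*

$$f(w)\ge f(x^\infty)-\frac{K(1-\theta)}{2\theta}\|w-x^\infty\|^2\qquad\text{for all }w\in V.\tag{3.2}$$

**Proof.** Apply Lemma 2.1(i) to $d=w-x^k$. Since $x^k+a_i=w+\tilde a_i$, Lemma A.1 gives

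$$f(z_i^k)\le f(x^k+a_i)\le f(w)+\langle\nabla f(w),\tilde a_i\rangle+\tfrac K2\|\tilde a_i\|^2.$$

The linear terms cancel in the weighted mean, which proves (3.1).

Take $w=x^k-(\theta/K)\nabla f(x^k)$ and bound $f(w)$ by Lemma A.1. With (2.2) this yields

$$f(x^{k+1})\le f(x^k)-\frac{\theta}{2K}\|\nabla f(x^k)\|^2.$$

Summation gives the gradient bound, and hence stationarity. Finally, $f(x^k)$ decreases to $f(x^\infty)$. So (3.2) follows from (2.2) and (3.1) along a subsequence converging to $x^\infty$. □

For $\theta\le1/2$, (3.2) is equivalent to stationarity. For $\theta>1/2$ it is stronger: it excludes stationary points at which the Hessian has an eigenvalue in $[-K,-K(1-\theta)/\theta)$.

**Corollary 3.2.** *If $f\in\mathcal F(C,K)$ and (2.1) holds, then*

$$\sum_i\beta_if(z_i^k)-f^*\le(1-\lambda)(f(x^k)-f^*).\tag{3.3}$$

*Consequently, Algorithm 1 satisfies*

$$\tfrac C2\|x^k-x^*\|^2\le f(x^k)-f^*\le(1-\lambda)^k(f(x^0)-f^*).\tag{3.4}$$

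**Proof.** By (1.2),

$$K(1-\theta)/\theta=C(1-\lambda)/\lambda.\tag{3.5}$$

For $w=(1-\lambda)x^k+\lambda x^*$, strong convexity gives

$$f(w)\le(1-\lambda)f(x^k)+\lambda f^*-\tfrac C2\lambda(1-\lambda)\|x^k-x^*\|^2.$$

The last term cancels the quadratic term in (3.1). This proves (3.3), and (3.4) follows from (2.2). □

### 3.2. Convex combinations and under-relaxation

Averaging the local solutions gains more than (2.2) records. To measure the gain exactly, we use a combination of the function value and the distance to $x^*$.

**Theorem 3.3** (Rate of the relaxed additive algorithm). *Let $f\in\mathcal F(C,K)$, assume (2.1), and let $0<\gamma\le1$. With $\sigma$ from (1.2), Algorithm 2 satisfies*

$$\|x^k-x^*\|\le\Big(\frac2C\big(f(x^0)-f^*\big)\Big)^{1/2}(1-\gamma\sigma)^k.\tag{3.6}$$

**Proof.** Assume $x^*=0$ and $f^*=0$. Consider one step from $x=x^k$ to $x^+=x^{k+1}$.

*Case 1: $\theta\le\kappa/(\kappa+1)$, that is, $\lambda\le1/2$.* Put $L=K-C$ and $h=f-\frac C2\|\cdot\|^2$. Then $h$ is convex and nonnegative, $h(0)=0$, and $h\in LC_L^1$. Let $u_i=\nabla h(z_i)=g_i-Cz_i$.

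Apply (A.1) to the pairs $(z_i,\bar z)$ and $(w,z_i)$, where $w$ is arbitrary, and average over $i$. Since $\sum_i\beta_i\|u_i-b\|^2\ge\|\tilde u\|_\beta^2$ for every $b\in V$, we get

$$\begin{aligned}
\sum_i\beta_ih(z_i)&\ge h(\bar z)+\frac{\|\tilde u\|_\beta^2}{2L},\\
h(w)&\ge\sum_i\beta_ih(z_i)+\langle\bar u,w-\bar z\rangle-\langle\tilde u,\tilde z\rangle_\beta+\frac{\|\tilde u\|_\beta^2}{2L}.
\end{aligned}$$

Adding these gives

$$h(\bar z)\le h(w)+\langle\bar u,\bar z-w\rangle+\langle\tilde u,\tilde z\rangle_\beta-\|\tilde u\|_\beta^2/L.\tag{3.7}$$

Since $\tilde g=\tilde u+C\tilde z$ and $K=L+C$, the Cauchy–Schwarz inequality gives $\|\tilde g\|_\beta^2/K\le\|\tilde u\|_\beta^2/L+C\|\tilde z\|_\beta^2$. Using also (2.4), Lemma 2.1(ii) and (3.5), we obtain

$$\langle\tilde u,\tilde z\rangle_\beta-\frac{\|\tilde u\|_\beta^2}{L}
\le\langle\tilde g,\tilde z\rangle_\beta-\frac{\|\tilde g\|_\beta^2}{K}
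\le\langle\bar g,x-\bar z\rangle-\frac{\lambda\|\bar g\|^2}{C(1-\lambda)}.$$

Thus (3.7) implies

$$h(\bar z)\le h(w)+\Big[\langle\bar g,x-w\rangle-\frac{\lambda\|\bar g\|^2}{C(1-\lambda)}\Big]-C\langle\bar z,\bar z-w\rangle.$$

Choose $w=(1-2\lambda)x$ and write $\bar z=(1-\lambda)x+d$. Since $\lambda\le1/2$, convexity gives $h(w)\le(1-2\lambda)h(x)$. Maximizing over $\bar g$ bounds the bracket by $C\lambda(1-\lambda)\|x\|^2$. Also,

$$\langle\bar z,\bar z-w\rangle=\lambda(1-\lambda)\|x\|^2+\langle x,d\rangle+\|d\|^2.$$

Therefore

$$h(\bar z)\le(1-2\lambda)h(x)-C\langle x,d\rangle-C\|d\|^2.\tag{3.8}$$

Let $\rho=1-\gamma\lambda$, so that $x^+=\rho x+\gamma d$. By (2.3), convexity and (3.8),

$$\begin{aligned}
h(x^+)&\le(1-2\gamma\lambda)h(x)-\gamma C\langle x,d\rangle-\gamma C\|d\|^2,\\
\|x^+\|^2&=\rho^2\|x\|^2+2\rho\gamma\langle x,d\rangle+\gamma^2\|d\|^2.
\end{aligned}$$

Define $E(x)=\|x\|^2+(2\rho/C)h(x)$. The terms in $\langle x,d\rangle$ cancel in $E(x^+)$. Since $1-2\gamma\lambda\le\rho^2$ and $\gamma\le1\le2\rho$,

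$$E(x^+)\le\rho^2E(x)-\gamma(2\rho-\gamma)\|d\|^2\le\rho^2E(x).$$

Now (3.6) follows from $\|x\|^2\le E(x)\le2f(x)/C$.

*Case 2: $\theta>\kappa/(\kappa+1)$.* By (2.3) and $\|x^0\|^2\le 2f(x^0)/C$, it suffices to show $\|\bar z\|\le(1-\sigma)\|x\|$. We may assume $\bar z\ne0$, so that $z\ne0$ and $g\ne0$. By (A.3),

$$(K+C)\langle g,z\rangle_\beta\ge\|g\|_\beta^2+CK\|z\|_\beta^2\ge2\sqrt{CK}\,\|g\|_\beta\|z\|_\beta.$$

Hence the angle $\alpha$ between $g$ and $z$ in $V^m$ is less than $\pi/2$, and $\tan\alpha\le(\kappa-1)/(2\sqrt\kappa)$.

Define $\psi\in[0,\pi/2]$ by $\cos\psi=\|\bar g\|/\|g\|_\beta$. Lemma 2.1(ii) gives $\cos^2\psi\le1-\theta$. Thus $\psi\ge\arctan\sqrt\kappa\ge\max\{\alpha,\pi/4\}$.

The constant family $(\bar z,\dots,\bar z)$ makes an angle of at least $\psi$ with $g$, and hence an angle of at least $\psi-\alpha$ with $z$. This means that $\|\bar z\|\le\|z\|_\beta\cos(\psi-\alpha)$. Moreover, (2.4) gives $\|z\|_\beta\cos\alpha\le\|x\|\cos\psi$. Together,

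$$\|\bar z\|\le(\cos^2\psi+\sin\psi\cos\psi\tan\alpha)\|x\|.$$

Both terms in parentheses are nonincreasing in $\psi$ on $[\pi/4,\pi/2]$. Inserting the bounds on $\cos^2\psi$ and $\tan\alpha$ gives the factor $1-\sigma$. □

### 3.3. Attainment of the bounds

Let $\beta_i=1/m$. If some $V_i\ne V$, testing (2.1) on $V_i^\perp$ shows that $\theta\le1-1/m$. So the next theorem omits only the case in which every local problem is the whole problem.

In $\mathbf R^m$, fix a unit vector $e$ and unit vectors $s_1,\dots,s_m\perp e$ forming a regular simplex. They satisfy

$$\sum_is_i=0,\qquad\langle s_i,s_j\rangle=-\frac1{m-1}\ \ (i\ne j),\qquad\frac1m\sum_is_is_i^{\mathrm T}=\frac{I-ee^{\mathrm T}}{m-1}.\tag{3.9}$$

**Theorem 3.4** (Exactness of the rates). *Let $m\ge2$, $\beta_i=1/m$, $0<\theta\le1-1/m$ and $0<C<K$. There is a fixed decomposition of $\mathbf R^m$ satisfying (2.1) for which the following hold with $x^0=e$ and $x^*=0$.*

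(i) *For some quadratic $f\in\mathcal F(C,K)$, a run of Algorithm 1 gives equality throughout (3.4) for all $k$.*

(ii) *For some $f\in\mathcal F(C,K)$, equality holds in (3.6) for all $k$ and all $\gamma\in(0,1]$.*

**Proof.** Define the orthonormal pairs

$$n_i=\sqrt{1-\theta}\,e+\sqrt\theta\,s_i,\qquad t_i=\sqrt\theta\,e-\sqrt{1-\theta}\,s_i,$$

and let $V_i=n_i^\perp$. By (3.9), the eigenvalues of $\frac1m\sum_iR_i$ are $\theta$ and $1-\theta/(m-1)\ge\theta$. So (2.1) holds. Both functionals below are positively homogeneous of degree two, so it suffices to compute one step from $e$.

Let $f(x)=\frac12x^{\mathrm T}Ax$ with $A=Cee^{\mathrm T}+K(I-ee^{\mathrm T})$. Its minimizer on $e+\mathbf Rt_i$ is $z_i=e-(\lambda/\sqrt\theta)t_i$, and $f(z_i)=(1-\lambda)C/2$. The gradient at $z_i$ lies in $\operatorname{span}\{e,s_i\}$ and is orthogonal to $t_i$. It is therefore parallel to $n_i$, so $z_i$ is the local solution on $e+V_i$.

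Since $\bar z=(1-\lambda)e$, Algorithm 2 produces $x^k=(1-\gamma\lambda)^ke$. This proves (ii) for $\theta\le\kappa/(\kappa+1)$. For any $\theta$, choosing $\gamma$ with $1-\gamma\lambda=\sqrt{1-\lambda}$ gives equality in (2.2), which proves (i).

Now let $\theta>\kappa/(\kappa+1)$, and put

$$a_i=\tfrac12\sqrt{1-\theta}\,(n_i+\sqrt\kappa\,t_i),\qquad b_i=\tfrac12\sqrt{1-\theta}\,(n_i-t_i/\sqrt\kappa),\qquad z_i=a_i+b_i.$$

Then $\langle a_i,b_i\rangle=0$ and $\langle a_i,e\rangle>0>\langle b_i,e\rangle$. With (3.9) it follows that

$$\langle b_i,a_j\rangle=\frac m{m-1}\langle a_i,e\rangle\langle b_i,e\rangle<0\qquad(j\ne i).$$

Hence $a_i$ is the projection of $z_i$ onto the convex cone $Q$ generated by $a_1,\dots,a_m$. The functional

$$f(x)=\frac C2\|x\|^2+\frac{K-C}2\operatorname{dist}(x,Q)^2$$

belongs to $\mathcal F(C,K)$, and $\nabla f(z_i)=Ca_i+Kb_i$ is parallel to $n_i$. Also $\langle z_i-e,n_i\rangle=0$. So $z_i$ is the local solution.

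The mean $\bar a$ is a positive multiple of $e$, so $e\in Q$ and $f(e)=C/2$. Finally, $\bar z=\langle z_i,e\rangle e=(1-\sigma)e$. Thus $x^k=(1-\gamma\sigma)^ke$. □

Part (i) concerns the class of all synchronizations satisfying (2.2). We do not determine separate exact rates for the optimal and selection strategies.

## 4. Convergence theory for over-relaxation

Multiplying $f$ by a positive constant does not change the iterates. In this section we therefore normalize $CK=1$, so that $K=\sqrt\kappa>1>C$. We put

$$\delta=\gamma-1,\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},$$

and note that $q=(K+C-2)/(K-C)$ and $q^2=(K+C-2)/(K+C+2)$.

If all $V_i=V$, then $x^{k+1}-x^*=-\delta(x^k-x^*)$. So convergence can fail whenever $\gamma\ge2$, and counterexamples are needed only for $\gamma<2$.

### 4.1. Varying decompositions

Part (i) below is the usual descent argument. The new assertion is (ii). Its construction adapts the roots-of-unity cycles used for the heavy-ball method by Goujaud, Taylor and Dieuleveut [6].

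**Theorem 4.1** (Threshold for varying decompositions). *Let $m\ge2$, with arbitrary positive weights.*

(i) *If $f\in\mathcal F(C,K)$, (2.1) holds and $1<\gamma<1+\kappa^{-1/2}$, then Algorithm 2 satisfies*

$$f(x^{k+1})-f^*\le\big(1-\lambda(1-\kappa\delta^2)\big)(f(x^k)-f^*).$$

(ii) *If $\gamma>1+\kappa^{-1/2}$, there are $f\in\mathcal F(C,K)$ on $\mathbf R^3$, a starting point, and a periodic sequence of decompositions for which Algorithm 2 does not converge. This sequence satisfies (2.1) for some $\theta>0$.*

**Proof.** (i) Since $g_i\perp y_i$, Lemma A.1 and strong convexity give

$$f(x+\gamma y_i)-f(z_i)\le\tfrac K2\delta^2\|y_i\|^2\le\kappa\delta^2\big(f(x)-f(z_i)\big).$$

Now use $f(x^{k+1})\le\sum_i\beta_if(x+\gamma y_i)$ and (3.3).

(ii) Let $\gamma<2$. Since $1+\kappa^{-1/2}=2/(1+q)$, we have $|2/\gamma-1|<q$. Identify $\mathbf R^3$ with $\mathbf C\times\mathbf R$. For $\varphi=2\pi/N$ and $\zeta=\exp(\mathrm i\varphi)$, put

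$$y=\frac{\zeta-1}{\zeta+\delta},\qquad x=1-y,\qquad g=-\frac{\mathrm iy}{|y|},\qquad u=g-C,\qquad v=K-g.$$

Then $x+\gamma y=\zeta x$ and $g\perp y$. Moreover, $g=\exp(\mathrm i\alpha)$ with

$$\alpha=\varphi/2-\arg(\zeta+\delta)=(1/2-1/\gamma)\varphi+O(\varphi^3).$$

Since $|u|^2v/u=(K+C)\cos\alpha-2-\mathrm i(K-C)\sin\alpha$, the angle $\chi=\arg(v/u)$ satisfies $\chi/\varphi\to(1/\gamma-1/2)/q$ as $N\to\infty$. Fix $N$ so large that $|\chi|<\varphi/2$. Then

$$\langle\zeta^ku,\zeta^kv-\zeta^lv\rangle=|uv|\big(\cos\chi-\cos(\chi+(l-k)\varphi)\big)>0\qquad(l\not\equiv k\bmod N).\tag{4.1}$$

Choose reals $\tau_i$, not all zero, with $\sum_i\beta_i\tau_i=0$. For a small $\eta>0$ let $r_i=\eta\tau_i$, and define

$$z_i^k=(\zeta^k,r_i),\qquad g_i^k=\big(\zeta^k(g-r_i^2y/|y|^2),\,r_i\big),\qquad p_i^k=r_i^2\Big(\frac{K+C-2}2+\frac{\langle u,y\rangle}{|y|^2}\Big).$$

We check (A.2) for these finitely many data. For two indices with different $k$ modulo $N$, it holds for small $\eta$ by (4.1). For $b=(i,k)$ and $a=(j,k)$, its right side minus its left side equals

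$$\tfrac12(K+C-2)(r_i-r_j)^2-r_i^2(r_i^2-r_j^2)/|y|^2.$$

This vanishes if $\tau_i=\tau_j$, and otherwise it is positive for small $\eta$. Lemma A.2 now provides $f\in\mathcal F(C,K)$ with $\nabla f(z_i^k)=g_i^k$.

Let $V_i^k=(g_i^k)^\perp$. For fixed $k$, all $g_i^k$ have component $1$ along $(\zeta^kg,0)$, while their last coordinates are not all equal. So they are not all parallel, and the planes $V_i^k$ span $\mathbf R^3$.

For $x^k=(\zeta^kx,0)$, we have $z_i^k-x^k=(\zeta^ky,r_i)\perp g_i^k$. Hence the $z_i^k$ are the local solutions at $x^k$, and (2.3) maps $x^k$ to $x^{k+1}$. This orbit is periodic and nonconstant. □

The endpoint $\gamma=1+\kappa^{-1/2}$ is not decided here.

### 4.2. Fixed decompositions

For a fixed decomposition, $g_i^k\perp y_i^l$ for all $k$ and $l$. This additional orthogonality gives convergence even when $f$ does not decrease. We combine it with the multiplier technique of Zames and Falb [18] and the continuation argument of Megretski and Rantzer [8]; see [7] for their use in optimization.

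**Theorem 4.2** (Threshold for fixed decompositions). *Let $m\ge2$, $\beta_i=1/m$, and*

$$\Gamma_1=2-\frac{m-2}{m-1}\,q^2,\qquad\Gamma_2=\frac m{(m-1)q}.$$

(i) *If $0<\gamma<\min\{\Gamma_1,\Gamma_2\}$, then Algorithm 2 converges R-linearly to $x^*$ for every $f\in\mathcal F(C,K)$, every fixed decomposition and every $x^0$.*

(ii) *If $\gamma\ge\Gamma_1$, it fails to converge for some such data on $\mathbf R^m$.*

*In particular, if $(m-2)q(1+q)\le m$, then convergence for all these data holds exactly when $0<\gamma<\Gamma_1$.*

**Proof.** (i) By Theorem 3.3 we may assume $0<\delta<1$. Let $x^*=0$ and $f^*=0$. Choose $\varepsilon\in[0,1/(m-1)]$ such that $d=\delta-\varepsilon$ satisfies

$$d>0,\qquad(K+C+2)d<4(1-\varepsilon),\qquad(K-1)d<2(1+\varepsilon).\tag{4.2}$$

If $\delta\le1/(m-1)$, any $\varepsilon$ slightly below $\delta$ will do. Otherwise take $\varepsilon=1/(m-1)$; the last two inequalities then say that $\gamma<\Gamma_1$ and $\gamma<\Gamma_2$.

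*Step 1: Lipschitz bounds.* Let $z,z'$ be the local solutions for $V_i$ at $x,x'$, with gradients $g,g'$. Then

$$C\|z-z'\|^2\le\langle g-g',z-z'\rangle=\langle g-g',x-x'\rangle.$$

Hence $\|z-z'\|\le\kappa\|x-x'\|$, and in particular $\|z\|\le\kappa\|x\|$.

For $s\in[0,1]$, let $f_s=sf+\frac{1-s}2\|\cdot\|^2\in\mathcal F(C,K)$, and let $T_s$ be its iteration map. If $z,z'$ are now the local solutions for $f_s,f_{s'}$ at the same $x$, then $z-z'\in V_i$, and so

$$C\|z-z'\|^2\le\langle\nabla f_{s'}(z')-\nabla f_s(z'),z-z'\rangle\le2K|s-s'|\,\|z'\|\,\|z-z'\|.$$

Thus the maps $T_s$ fix $0$ and are uniformly Lipschitz. By induction, for each $N$ there is $M_N$ with

$$\|T_s^kx-T_{s'}^kx\|\le M_N|s-s'|\,\|x\|\qquad(k\le N).\tag{4.3}$$

*Step 2: An a priori bound.* We claim that there is $M$, independent of $s$ and $x^0$, such that every square summable orbit of $T_s$ satisfies

$$\sum_k\|x^k\|^2\le M\|x^0\|^2.\tag{4.4}$$

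Extend $z_i^k$, $y_i^k$ and $g_i^k$ by zero to $k<0$. These sequences are square summable by Step 1. Put $u=g-Cz$ and $v=Kz-g$. Let $S$ be the shift $(Sa)^k=a^{k-1}$. Write $[\cdot,\cdot]$ for inner products summed over $k\in\mathbf Z$, using $\langle\cdot,\cdot\rangle_\beta$ for families, and write $\|\cdot\|_2$ for the associated norm.

Let $\pi_{ij}=(1+\varepsilon)/m$ for $j\ne i$, and $\pi_{ii}=(1+\varepsilon)/m-\varepsilon$. This matrix is nonnegative and doubly stochastic, and $\sum_j\pi_{ij}v_j=\bar v-\varepsilon\tilde v_i$. Apply (A.2) with $b=(i,k)$ and $a=(j,k-1)$, multiply by $\pi_{ij}/m$, and sum over $i,j,k$. The terms in $p$ are absolutely summable and cancel, leaving

$$0\le[\bar u,(I-S)\bar v]+[\tilde u,(I+\varepsilon S)\tilde v].$$

Using $CK=1$ and $\tilde z=\tilde y$, we expand the two terms:

$$\begin{aligned}
[\bar u,(I-S)\bar v]&=-\tfrac12\|(I-S)\bar g\|_2^2-\tfrac12\|(I-S)\bar z\|_2^2+[\bar g,(K-CS^{-1})(I-S)\bar z],\\
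[\tilde u,(I+\varepsilon S)\tilde v]&=-[\tilde g,(I+\varepsilon S)\tilde g]-[\tilde y,(I+\varepsilon S)\tilde y]+[\tilde g,(K+C+\varepsilon KS+\varepsilon CS^{-1})\tilde y].
\end{aligned}$$

By (2.3), $(I-S)\bar z=(I+\delta S)\bar y$, except for an extra term $x^0$ at $k=0$. By Step 1, that term contributes $O(\|x^0\|^2)$. Since the decomposition is fixed, $[\tilde g,S^l\tilde y]=-[\bar g,S^l\bar y]$ for every integer $l$. Consequently,

$$\begin{aligned}
&\tfrac12\|(I-S)\bar g\|_2^2+\tfrac12\|(I+\delta S)\bar y\|_2^2+[\tilde g,(I+\varepsilon S)\tilde g]+[\tilde y,(I+\varepsilon S)\tilde y]\\
&\qquad\le[\bar g,H(S)\bar y]+O(\|x^0\|^2),
\end{aligned}\tag{4.5}$$

where

$$H(\zeta)=Kd\,\zeta-C(1+\delta)-C(1+\varepsilon)\zeta^{-1}.\tag{4.6}$$

On the unit circle, let $G_i(\zeta)=\sum_kg_i^k\zeta^k$ and $Y_i(\zeta)=\sum_ky_i^k\zeta^k$, as $L^2$ functions. They take values in the complexifications of $V_i^\perp$ and $V_i$. Hence, with Hermitian products,

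$$X:=|\langle\bar G,\bar Y\rangle|=|\langle\tilde G,\tilde Y\rangle_\beta|$$

almost everywhere; the bars still denote means. By Lemma A.3 and compactness, there is $\eta\in(0,1-\varepsilon)$ such that

$$|H(\zeta)|\le|1-\zeta||1+\delta\zeta|+2(1+\varepsilon\operatorname{Re}\zeta-\eta).$$

Use the first expression for $X$ with the first summand, and the second expression with the second. This gives

$$|H|X\le\tfrac12|1-\zeta|^2\|\bar G\|^2+\tfrac12|1+\delta\zeta|^2\|\bar Y\|^2+(1+\varepsilon\operatorname{Re}\zeta-\eta)\big(\|\tilde G\|_\beta^2+\|\tilde Y\|_\beta^2\big).$$

Integrate over the circle and use Parseval's identity. Comparison with (4.5) yields $\eta\|\tilde g\|_2^2=O(\|x^0\|^2)$.

Lemma 2.1(ii) extends this bound to $\|g\|_2^2$, and $C\|z_i^k\|\le\|g_i^k\|$ extends it to $\|z\|_2^2$. Since $x^{k+1}=-\delta x^k+\gamma\bar z^k$ with $\delta<1$, (4.4) follows. All constants depend only on $C,K,\gamma,\varepsilon$ and $\theta$.

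*Step 3: Continuation.* Call $s$ good if every orbit of $T_s$ converges R-linearly to $0$. The value $s=0$ is good, since $T_0=I-\frac\gamma m\sum_iR_i$ is symmetric with spectrum in $[1-\gamma,1-\gamma\theta]\subset(-1,1)$.

Fix an integer $N\ge16M$, and let $s$ be good. By (4.4), for each $x$ there is $k\in\{1,\dots,N\}$ with $\|T_s^kx\|\le\|x\|/4$. If $M_N|s-s'|\le1/4$, then (4.3) gives $\|T_{s'}^kx\|\le\|x\|/2$. Repeating this, and bounding the intermediate iterates by the Lipschitz constant, shows that $s'$ is good. The permitted increment does not depend on $s$, so $s=1$ is good.

(ii) Let $\Gamma_1\le\gamma<2$ and $r=(1-\gamma/2)^{1/2}$. With the vectors of (3.9), put $z_i=s_i+re$ and $g_i=s_i-re$. The vectors $u_i=g_i-Cz_i$ and $v_i=Kz_i-g_i$ satisfy

$$\langle u_i,v_j\rangle=(K+C+2)\big(q^2\langle s_i,s_j\rangle-r^2\big).$$

Hence $\langle u_i,v_i-v_j\rangle\ge0$ and $\langle u_i,v_i+v_j\rangle\ge(K+C+2)(\gamma-\Gamma_1)\ge0$ for all $i,j$. Lemma A.2, with all $p_a=0$, gives $f\in\mathcal F(C,K)$ with $\nabla f(\pm z_i)=\pm g_i$.

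Let $V_i$ be spanned by $y_i=s_i+e/r$. These lines span $\mathbf R^m$, and $g_i\perp y_i$. For $x=(r-1/r)e\ne0$, we have $z_i=x+y_i$ and $x+\gamma\bar y=-x$. So the iterates alternate between $x$ and $-x$.

The final assertion follows from

$$\Gamma_2-\Gamma_1=\frac{1-q}{(m-1)q}\big(m-(m-2)q(1+q)\big).\qquad\square$$

The threshold is therefore exact for all $\kappa$ if $m\le4$, and for all $m$ if $\kappa\le9+4\sqrt5\approx17.9$. In the remaining cases we know only that it lies in $[\Gamma_2,\Gamma_1]$. This interval has length at most $2-q^2-1/q<0.12$. Both $\Gamma_1$ and $\Gamma_2$ always exceed $2/(1+q)$, the threshold of Theorem 4.1.

## 5. Quadratic functionals and earlier estimates

### 5.1. Linear systems

Let $f(x)=\frac12x^{\mathrm T}Ax-b^{\mathrm T}x$, where $A$ is symmetric with spectrum in $[C,K]$. Algorithm 2 multiplies the error by $I-\gamma P$, where $P$ is the weighted mean of the $A$-orthogonal projections onto the $V_i^k$. Inequality (3.3) shows that the spectrum of $P$ lies in $[\lambda,1]$. So for $\gamma\le1$, quadratics have rate at most $1-\gamma\lambda$, whatever the value of $\theta$.

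On the other hand,

$$\theta-\lambda=\frac{(\kappa-1)\theta(1-\theta)}{\theta+\kappa(1-\theta)}\le\frac{\kappa-1}{2\sqrt\kappa}\sqrt{\theta(1-\theta)},$$

with equality only at $\theta=\kappa/(\kappa+1)$. Thus, in the setting of Theorem 3.4(ii), quadratics are the worst case exactly when $\theta\le\kappa/(\kappa+1)$.

### 5.2. Block Jacobi and PVD

For $m\ge2$ mutually orthogonal subspaces and equal weights, $\theta=1/m$. Nonlinear block Jacobi with damping factor $\omega=\gamma/m\le1/m$ therefore has root rate at most

$$1-\frac{m\omega}{1+(m-1)\kappa}$$

on $\mathcal F(C,K)$. This rate is attained. Indeed, for $\theta=1/m$ the lines $\mathbf Rt_i$ in the proof of Theorem 3.4 are orthogonal and give the same local solutions. The upper bound also holds for PVD subspaces with this update, because enlarging the subspaces preserves (2.1).

### 5.3. Comparison with line search estimates

We always have $\sigma>\theta/\kappa$. This is clear when $\sigma=\lambda$, and in the other case $\sigma\ge\theta(\kappa+1)/(2\kappa)$. So for $\gamma=1$, the rate in (3.6) is smaller than the square of the rate $(1-\theta/\kappa)^{1/2}$ obtained by comparison with a gradient step.

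A closer estimate follows from [3] and the product space formulation of Pierra [13]. For $\gamma=1$, one iteration minimizes $\sum_i\beta_if(z_i)$ first along $\prod_iV_i^k$ and then along the families of mean zero. By (2.1) and Lemma 2.1(ii), each of these spaces contains an approximation of the current gradient with relative error at most $s=\sqrt{1-\theta}$. By [3], an exact line search in such a direction reduces the gap in function value by the factor

$$1-\frac{4\kappa\theta}{(\kappa+1+(\kappa-1)s)^2}.$$

There are two searches per iteration, so this number is also the resulting root rate. It is strictly larger than $1-\lambda$, because $\lambda=\theta/(1+(\kappa-1)s^2)$ and

$$(\kappa+1+(\kappa-1)s)^2-4\kappa\big(1+(\kappa-1)s^2\big)=(\kappa-1)(1-s)\big(\kappa-1+(3\kappa+1)s\big)>0.$$

As $\theta\to1$ it tends to $(\kappa-1)^2/(\kappa+1)^2$, whereas the exact rate $1-\sigma$ tends to zero.

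## Appendix A. Auxiliary results

**Lemma A.1** (Quadratic bound; see [5, Lemma A.6]). *If $f\in LC_K^1$, then $f(x+d)\le f(x)+\langle\nabla f(x),d\rangle+\frac K2\|d\|^2$ for all $x,d\in V$.*

**Lemma A.2** (Interpolation; Taylor, Hendrickx and Glineur [16]). *Let $L=K-C$. A functional $f$ belongs to $\mathcal F(C,K)$ if and only if $h=f-\frac C2\|\cdot\|^2$ is convex and in $LC_L^1$. In that case, every pair $(z,z')$ satisfies*

$$h(z)\ge h(z')+\langle\nabla h(z'),z-z'\rangle+\frac1{2L}\|\nabla h(z)-\nabla h(z')\|^2.\tag{A.1}$$

*Given finitely many pairs $(z_a,g_a)$, put $u_a=g_a-Cz_a$ and $v_a=Kz_a-g_a$. There is $f\in\mathcal F(C,K)$ with $\nabla f(z_a)=g_a$ for all $a$ if and only if there are numbers $p_a$ with*

$$p_b-p_a\le\langle u_b,v_b-v_a\rangle\qquad\text{for all }a,b.\tag{A.2}$$

*For a given $f$, one may take $p_a=Lh(z_a)-\frac12\|u_a\|^2$.*

The interpolation criterion of [16] is (A.1) imposed on the data. Substituting $Lz_a=u_a+v_a$ and the formula for $p_a$ turns it into (A.2). If $\nabla f(0)=0$, adding the two instances of (A.2) for the points $z$ and $0$ gives

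$$\langle\nabla f(z)-Cz,\;Kz-\nabla f(z)\rangle\ge0.\tag{A.3}$$

**Lemma A.3.** *Let $K=1/C>1$ and $0\le\varepsilon<\delta<1$, and let $d=\delta-\varepsilon$ satisfy (4.2). Then the function (4.6) satisfies*

$$|H(\zeta)|<|1-\zeta||1+\delta\zeta|+2(1+\varepsilon\operatorname{Re}\zeta)\qquad\text{for }|\zeta|=1.$$

**Proof.** By symmetry, let $\zeta=\exp(\mathrm i\varphi)$ with $0\le\varphi\le\pi$. Put $a=\cos(\varphi/2)$, $b=\sin(\varphi/2)$, $A=2(1+\varepsilon)$ and $B=2(1-\varepsilon)$. Then

$$H(\zeta)=\mu a^2-(K+C)d\,b^2+\mathrm i\tau ab,\qquad\mu=(K-C)d-CA,\qquad\tau=2Kd+CA.$$

By (4.2),

$$\tau-2(1+\delta)-(K-C)d=(1-C)\big((K-1)d-A\big)<0.$$

So we can write $\tau=\tau_1+\tau_2$ with $0\le\tau_1\le2(1+\delta)$ and $0\le\tau_2\le(K-C)d$. With $\nu=(K+C+2)d-B$, split $H=H_1+H_2$, where

$$H_1=-2(1-\delta)b^2+\mathrm i\tau_1ab,\qquad H_2=\mu a^2-\nu b^2+\mathrm i\tau_2ab.$$

The first part satisfies

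$$|H_1|\le2b\big((1-\delta)^2b^2+(1+\delta)^2a^2\big)^{1/2}=|1-\zeta||1+\delta\zeta|.$$

For the second part, (4.2) gives $A-\mu=(1+C)(A-(K-1)d)>0$ and $B-\nu>0$. Both $A+\mu$ and $B+\nu$ are at least $(K-C)d>0$. Hence $|\mu|<A$, $|\nu|<B$, and

$$\tau_2^2\le(A+\mu)(B+\nu)+(A-\mu)(B-\nu)=2AB+2\mu\nu.$$

It follows that

$$|H_2|^2=\mu^2a^4+\nu^2b^4+(\tau_2^2-2\mu\nu)a^2b^2<(Aa^2+Bb^2)^2=4(1+\varepsilon\cos\varphi)^2.$$

Adding the bounds for $|H_1|$ and $|H_2|$ proves the lemma. □
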